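# Principal Manifolds in Every Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal curve or manifold of a distribution is a set each of whose points is the mean of the data nearest to it. Hastie and Stuetzle introduced these objects in 1989 and asked which distributions have them. Published existence results cover only special families. We prove that every centrally symmetric, positive, continuous density on $\mathbb R^d$ with mild tail decay has a connected principal manifold of every dimension $1\le k<d$. For differentiable densities, symmetry can be dropped after a change of units in $k$ coordinates. The manifolds are rectifiable and may have singularities, which receive no data. For $k=1$, they are embedded $C^{1,1}$ curves outside a closed set of probability zero. We obtain them by *maximizing* the reconstruction error under a topological constraint, and we read their dimension from the convex pools of the resulting autoencoder.

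## 1 Introduction

A principal manifold is an autoencoder in which each half is optimal given the other. The encoder returns the nearest point of a $k$-dimensional set, and the decoder returns the conditional mean of the data. This *self-consistency* is the classical nonlinear generalization of principal components. Hastie and Stuetzle (1989) left open which distributions admit such a set.

The natural variational approach fails. Minimizing the reconstruction error produces curves that fill space, and a length constraint that prevents this destroys self-consistency. Much later work has therefore changed the definition.

We keep the original self-consistency condition and use the language that Malamud, Xu and Didisheim (2022) developed for benign autoencoders. They optimize over code spaces of arbitrary shape and prove afterwards that the optimizer lies on a manifold. Their first-order conditions give an unbiased projection with convex *pools*, the sets of inputs that share a code. A second-order comparison then splits the ambient dimension between the manifold and its pools, according to the signs of the Hessian of a given score.

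Their theorem does not apply directly. Its projection is oblique, and the score $|a|^2$ that makes it Euclidean is convex, so nothing is compressed. We fix the dimension by a topological constraint. Among closed sets that cannot be pulled away from the data, we take one with the largest reconstruction error. It is self-consistent because smooth deformations preserve the constraint. If a typical pool had dimension other than $d-k$, we could cut a hole in the set, keep the constraint, and increase the error. Hence the set has dimension exactly $k$.

## 2 Background

Principal subspaces of elliptical distributions are self-consistent, as are suitable circles for rotationally invariant ones (Hastie and Stuetzle, 1989; Tarpey and Flury, 1996). Duchamp and Stuetzle (1996a,b) showed that planar principal curves are saddle points of the error. They also derived a differential equation and solved it on rectangles and annuli. The closest work in higher dimension is that of Beinert et al. (2021), who extend the equation to $\mathbb R^d$ and compute examples on particular solids. They assume that no point of the support has two nearest points on the curve. We make no such assumption.

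Kégl et al. (2000) proved existence for length-constrained curves. Delattre and Fischer (2020) showed that these are never self-consistent when the constraint is active. Other replacements include density ridges (Ozertem and Erdogmus, 2011), modified objectives (Gerber and Whitaker, 2013), and penalized fits (Warren et al., 2025; Meng and Perez, 2026).

Benign autoencoders build on Bayesian persuasion (Kamenica and Gentzkow, 2011) and backward martingale transport (Kramkov and Xu, 2022). Our topological constraints are also borrowed. One is the $\mathbb Z_2$-index of Yang (1954) and Fadell and Rabinowitz (1978). The other is a linking condition from Plateau's problem (Reifenberg, 1960; Harrison and Pugh, 2016). That a topologically large set must pass near much of the mass is the theme of waist inequalities (Gromov, 2003). Our regularity proof is an improvement of flatness in the spirit of Savin (2007).

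## 3 Preliminaries on Self-Consistent Autoencoders

Fix $1\le k<d$ and put $m=d-k$. Throughout, $X$ has a continuous density $p$ with
$$0<p(x)\le C(1+|x|)^{-d-3}.\tag{1}$$
For a nonempty closed set $Z\subset\mathbb R^d$, define
$$D_Z(x)=\operatorname{dist}(x,Z)^2,\qquad F(Z)=\mathbb E[D_Z(X)],\qquad u(x)=\max_{b\in Z}\big(b\cdot x-\tfrac12|b|^2\big).$$
The function $u$ is convex, and every nearest point of $x$ in $Z$ is a subgradient of $u$ at $x$. So the nearest point $\mathcal A(x)=\nabla u(x)$ is unique almost everywhere. Let $\nu$ be the law of $\mathcal A(X)$. Since $p>0$, its support is all of $Z$.

The pool of $a\in Z$ is the closed convex set of points that have $a$ as a nearest point:
$$\operatorname{Pool}(a)=\{a+y:\ y\cdot(b-a)\le\tfrac12|b-a|^2\ \text{ for all } b\in Z\}.\tag{2}$$
We call $Z$ *self-consistent* if
$$\mathbb E[X\mid\mathcal A(X)]=\mathcal A(X)\quad\text{almost surely}.\tag{3}$$

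A self-consistent projection is a benign autoencoder for the score $W_Z(a)=|a|^2-2D_Z(a)$. Indeed, if $\mathbb E[X\mid B]=B$, Jensen's inequality gives
$$\mathbb E[W_Z(B)]=2\,\mathbb E[u(B)]-\mathbb E[D_Z(B)]\le2\,\mathbb E[u(X)],$$
and (3) gives equality for $B=\mathcal A(X)$. Along a smooth $k$-manifold $Z$, the Hessian of $W_Z$ has $k$ positive and $m$ negative eigenvalues. The difficulty is that this score depends on the unknown set.

## 4 Principal Manifolds as Extremal Autoencoders

The whole space is self-consistent, and so is the mean. The existence problem is therefore one of dimension, which we make precise as follows.

**Definition 1 (Generalized principal manifold).** A closed, connected, self-consistent set $Z$ is a *generalized principal $k$-manifold* if:

1. $\nu$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$ and is concentrated on countably many $C^2$ submanifolds of dimension $k$;
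2. for $\nu$-almost every $a$, the set $\operatorname{Pool}(a)$ has dimension $d-k$;
3. for $\nu$-almost every $a$, one of these submanifolds $M$ contains $a$ and satisfies $\operatorname{dist}(b,M)=o(|b-a|^2)$ as $b\to a$ in $Z$. Moreover, every neighborhood of $a$ in $Z$ projects onto a neighborhood of $a$ in the tangent plane of $M$.

### 4.1 Examples

**Symmetric models.** Condition (1) and the symmetry $p(x)=p(-x)$ hold for finite mixtures of centered nondegenerate Gaussians, for positive symmetric log-concave densities, and for invertible linear mixtures of Laplace sources.

**Symmetry gives no linear solution.** Let $\Lambda$ be diagonal with distinct positive entries, and let $\theta$ be small with no zero coordinate. The equal mixture of $N(\pm\theta,\Lambda-\theta\theta^\top)$ has covariance $\Lambda$. A self-consistent plane passes through the mean and is invariant under the covariance, so it would be a coordinate subspace. But $\mathbb E[X_jX_i^3]=-2\theta_j\theta_i^3\ne0$ for $i\ne j$. Every principal manifold of this mixture is therefore nonlinear.

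**Signals with noise.** Any bounded signal plus independent nondegenerate Gaussian noise satisfies the hypotheses of Theorem 4.2. No symmetry or smallness of the noise is needed.

### 4.2 Solution

**Theorem 4.1.** *Suppose that $p$ satisfies (1) and $p(x)=p(-x)$. For every $1\le k<d$, there is a generalized principal $k$-manifold $Z$, with $0\in Z=-Z$.*

Self-consistency depends on the units of the coordinates. The next result shows that suitable units always exist.

**Theorem 4.2.** *Suppose that $p$ satisfies (1) and is $C^1$, with $|\nabla p(x)|\le C(1+|x|)^{-d-3}$. Write $X=(S,Y)\in\mathbb R^k\times\mathbb R^m$. For all sufficiently small $\varepsilon>0$, the vector $(\varepsilon S,Y)$ has a generalized principal $k$-manifold.*

For curves, the description at almost every point extends to a whole neighborhood.

**Theorem 4.3.** *Under (1), every generalized principal $1$-manifold $Z$ has a relatively open, dense subset $Z_{\rm reg}$ that is an embedded one-dimensional $C^{1,1}$ submanifold, with $\mathbb P(\mathcal A(X)\in Z_{\rm reg})=1$.*

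## 5 Discussion

**Limitations.** We do not prove existence for every asymmetric density in prescribed units. Hastie and Stuetzle also ask for a single smooth parametrization, whereas we do not exclude a singular set of probability zero. For $k\ge2$, our regularity statement holds at almost every point and not on an open set. Finally, our manifolds are nonlinear counterparts of the subspaces of *smallest* variance. In Theorem 4.1, $F(Z)$ is at least the sum of the $d-k$ largest covariance eigenvalues. The definition of a principal manifold admits such solutions, but they are not good summaries of the data.

**Conclusion.** Self-consistent nearest-point representations exist in every dimension and codimension for large nonparametric classes of densities. As with benign autoencoders, the latent dimension emerges from optimality. Here it is fixed by a homological index.

# Appendix

## A Introduction

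The proofs proceed in four steps.

- Section B optimizes over closed sets and obtains connected, self-consistent maximizers.
- Section C describes the pools of an arbitrary self-consistent set.
- Section D determines the dimension of a maximizer and proves Theorems 4.1 and 4.2.
- Section E proves Theorem 4.3.

Homology is singular homology with coefficients in $\mathbb Z_2$. Besides excision, the Mayer–Vietoris sequence, the coarea formula and differentiation of measures, we use two facts about a convex function $g:\mathbb R^d\to\mathbb R$.

**Alexandrov's theorem** (Villani, 2009, Theorem 14.25). For almost every $x$, there is a symmetric matrix $H$ such that every element of $\partial g(x+\xi)$ equals $\nabla g(x)+H\xi+o(|\xi|)$.

**Alberti's theorem** (Alberti, 1994). The set $\{a:\dim\partial g(a)\ge d-n\}$ is covered, up to an $\mathcal H^n$-null set, by countably many $C^2$ submanifolds of dimension $n$.

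## B Relaxation of the Problem

Write $Z_i\to Z$ if the distance functions converge locally uniformly.

**Lemma B.1.**

1. *Any sequence of closed sets meeting a fixed ball has a convergent subsequence. If $Z_i\to Z$, then $F(Z_i)\to F(Z)$ and the nearest points converge almost everywhere. Every compact set disjoint from $Z$ is eventually disjoint from $Z_i$.*
2. *If $\emptyset\ne Z'\subsetneq Z$ are closed, then $F(Z')>F(Z)$.*
3. *For $V\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, the function $(t,v)\mapsto F((\mathrm{id}+tV)Z+v)$ is $C^1$ for small $t$. Its $t$-derivative at $(0,0)$ is*
$$-2\,\mathbb E[(X-\mathcal A(X))\cdot V(\mathcal A(X))].\tag{4}$$

*Proof.* Distance functions are 1-Lipschitz, so Arzelà–Ascoli applies. Nearest points accumulate at nearest points of the zero set of the limit. This and dominated convergence give (1). Statement (2) holds because $p>0$. For (3), differentiate the minimum defining the squared distance wherever the minimizer is unique. The derivatives are bounded by $C(1+|x|)$, and their integrals are continuous by (1). ∎

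A set is self-consistent exactly when (4) vanishes for all $V$.

### B.1 Symmetric Densities

Let $\mathcal P=(\mathbb R^d\setminus\{0\})/\pm$. This space retracts onto $\mathbb{RP}^{d-1}$, so $H_m(\mathcal P)=\mathbb Z_2$. Let $\mathcal S$ be the class of closed sets $Z=-Z$ containing $0$ for which
$$H_m\big((\mathbb R^d\setminus Z)/\pm\big)\longrightarrow H_m(\mathcal P)\quad\text{is zero}.$$
Every $k$-dimensional subspace belongs to $\mathcal S$, since its complement modulo signs retracts onto $\mathbb{RP}^{m-1}$. The set $\{0\}$ does not belong to $\mathcal S$.

**Proposition B.2.** *If $p$ is symmetric, then $F$ has a maximizer on $\mathcal S$. Every maximizer is self-consistent and connected.*

*Proof.* Cycles have compact support, so $\mathcal S$ is closed under limits. Lemma B.1 gives a maximizer $Z$.

If $V$ is odd, then $\mathrm{id}+tV$ is an odd homeomorphism for small $t$ and preserves $\mathcal S$. Hence (4) vanishes. If $V$ is even, the integrand in (4) is odd, so (4) again vanishes. This is the principle of symmetric criticality (Palais, 1979), and it proves (3).

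Suppose that $Z$ is the disjoint union of nonempty closed sets $Z_1\ni0$ and $Z_2$. Replacing $Z_1$ by $Z_1\cap(-Z_1)$, we may assume that both are symmetric. Let $\mathcal P_i$ be $\mathcal P$ with the image of $Z_i$ removed. These open sets cover $\mathcal P$.

The set $\mathcal P_2$ contains the image of a small sphere about $0$, so it carries the generator of $H_m(\mathcal P)$. If $\mathcal P_1$ carried it too, the Mayer–Vietoris sequence would show that $\mathcal P_1\cap\mathcal P_2$ does, contradicting $Z\in\mathcal S$. Thus $Z_1\in\mathcal S$. But $F(Z_1)>F(Z)$, contradicting maximality. ∎

### B.2 General Densities

In the setting of Theorem 4.2, translate so that $\mathbb E[Y]=0$, and let $F$ be the error for $(\varepsilon S,Y)$. Identify $v\in\mathbb R^m$ with $(0,v)$, and let $\Gamma=\{0\}\times\{|y|=1\}$.

Let $\mathcal L$ be the class of closed sets $Z$ such that $\operatorname{dist}(Z,\Gamma)\ge1/2$ and $\Gamma$ does not bound an $m$-chain in $\mathbb R^d\setminus Z$. This class contains $\mathbb R^k\times\{0\}$, contains no singleton, and is closed under limits. Every member meets the disc spanned by $\Gamma$, at a point $(0,y)$ with $|y|\le1/2$. Define
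$$G(Z)=\min_{|v|\le1}F(Z+v).$$

**Proposition B.3.** *For small $\varepsilon$, the functional $G$ has a maximizer $Z\in\mathcal L$ that is self-consistent and connected, with $\operatorname{dist}(Z,\Gamma)>1/2$. The minimum defining $G(Z)$ is attained only at $v=0$. For all closed $Z'$ sufficiently near $Z$,*
$$G(Z')\ge F(Z')-\big|\nabla_vF(Z'+v)|_{v=0}\big|^2.\tag{5}$$

*Proof.* By Lemma B.1, there is a maximizer $Z_\varepsilon$. Comparison with $\mathbb R^k\times\{0\}$ gives $G(Z_\varepsilon)\ge\mathbb E|Y|^2$. Choose $(0,y_\varepsilon)\in Z_\varepsilon$ with $|y_\varepsilon|\le1/2$, and put $\widetilde Z_\varepsilon=Z_\varepsilon-y_\varepsilon$.

Any limit $Z_0$ of these sets as $\varepsilon\to0$ contains $0$ and satisfies $\mathbb E[D_{Z_0}(0,Y)]\ge\mathbb E|Y|^2$. Since $Y$ has full support, $D_{Z_0}(0,y)=|y|^2$ for every $y$. By (2), it follows that $Z_0\subset\mathbb R^k\times\{0\}$. In particular, the nearest points of $(\varepsilon s,y)$ in $\widetilde Z_\varepsilon$ tend to $0$.

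Write $\mathcal A_2$ for the second block of the nearest point. Changing variables and integrating by parts,
$$\nabla_v^2F(\widetilde Z_\varepsilon+v)=-2\int\big(y-\mathcal A_2(\varepsilon s,y)\big)\otimes\nabla_yp(s,y+v)\,ds\,dy.\tag{6}$$
By dominated convergence, this tends to $2I$ uniformly for $|v|\le2$. The gradient at $v=0$ tends to $-2\mathbb E[Y]=0$. So there is a unique minimizer $v_\varepsilon$ in this ball, and $v_\varepsilon\to0$.

Set $Z=\widetilde Z_\varepsilon+v_\varepsilon$, so that $G(Z)=G(Z_\varepsilon)$. For small $\varepsilon$, the part of $Z$ in $B_3(0)$ lies in $\{|y|<1/4\}$. Thus $\operatorname{dist}(Z,\Gamma)>1/2$, and $Z$ misses the spheres $\Gamma+t(v_\varepsilon-y_\varepsilon)$ for $0\le t\le1$. Hence $Z\in\mathcal L$, and it is a maximizer.

For fixed $\varepsilon$, formula (6) is continuous in the set. The Hessian is therefore at least $I$ on $|v|\le1$ for all $Z'$ near $Z$, which gives (5).

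The sets $(\mathrm{id}+tV)Z$ belong to $\mathcal L$ for small $t$. Since the inner minimizer is unique, the derivative of $G$ along them at $t=0$ is (4). It vanishes, so $Z$ is self-consistent.

Finally, suppose that $Z$ splits into two disjoint nonempty closed sets. If $\Gamma$ bounded in both complements, it would bound in their intersection, by Mayer–Vietoris and $H_m(\mathbb R^d)=0$. So one piece belongs to $\mathcal L$. By Lemma B.1(2), it has a larger value of $G$, a contradiction. ∎

## C Properties of Pools: What Does Self-Consistency Imply?

**Proposition C.1.** *Let $Z$ be self-consistent. Let $\nu_n$ be the restriction of $\nu$ to the points whose pool has dimension $d-n$. Then $\nu_n\ll\mathcal H^n$, and $\nu_n$ is concentrated on countably many $C^2$ submanifolds of dimension $n$. The measure $\nu_0$ is concentrated on isolated points of $Z$.*

*For $n\ge1$ and $\nu_n$-almost every $a$, one of these submanifolds $M\ni a$ has the following properties:*

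- *(i) $\operatorname{Pool}(a)-a$ is a neighborhood of $0$ in the normal space of $M$ at $a$;*
- *(ii) $\operatorname{dist}(c,Z)=o(|c-a|)$ as $c\to a$ in $M$;*
- *(iii) $\operatorname{dist}(b,M)=o(|b-a|^2)$ as $b\to a$ in $Z$.*

*Proof.* **Step 1: tangent directions.** The mean of a probability measure lies in the relative interior of the closed convex hull of its support. Apply this to the conditional laws in (3). For almost every $x$, with $a=\mathcal A(x)$, there is then $\rho>0$ such that $a-\rho(x-a)\in\operatorname{Pool}(a)$. Take such an $x$ at which $u$ also has an Alexandrov Hessian $H$.

Suppose that $b=a+rw+o(r)\in Z$ along a sequence $r\to0$, with $|w|=1$. For $\xi\in\ker H$, let $a'$ be a nearest point of $x'=x+r\xi$. Then $a'=a+o(r)$. Three applications of (2) give
$$
\begin{aligned}
(b-a')\cdot(x'-a')&\le\tfrac12|b-a'|^2,\\
-(b-a)\cdot(x-a)&\le\tfrac1{2\rho}|b-a|^2,\\
(a'-a)\cdot(x-a)&\le\tfrac12|a'-a|^2.
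\end{aligned}
$$
The left sides add up to $(b-a')\cdot(r\xi+a-a')$. Dividing by $r^2$, we obtain $w\cdot\xi\le(1+\rho^{-1})/2$ for every $\xi\in\ker H$. Thus every tangent direction of $Z$ at $a$ lies in the range of $H$. If $H=0$, then $a$ is isolated.

**Step 2: counting dimensions.** Let $E_n$ be the set of such $x$ with $\operatorname{rank}H=n$. The set $\mathcal A(E_0)$ is countable, and its pools have dimension $d$. Now let $n\ge1$.

For each $a\in\mathcal A(E_n)$, some rank-$n$ orthogonal projection $P$ from a fixed countable family satisfies $|b-a|\le2|P(b-a)|$ for all nearby $b\in Z$. So $\mathcal A(E_n)$ is covered by countably many Lipschitz graphs of dimension $n$. Also, $\mathcal A$ is pointwise Lipschitz on $E_n$.

We can therefore split $E_n$ into countably many measurable pieces on which $\mathcal A$ is Lipschitz with values in one such graph. At density points of a piece, $|H\xi|\le C|PH\xi|$ for all $\xi$. Hence $P\circ\mathcal A$ has rank $n$ almost everywhere on it.

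By the coarea formula, the image under $\mathcal A$ of $p\,dx|_{E_n}$ is absolutely continuous with respect to $\mathcal H^n$. Its conditional laws are absolutely continuous with respect to $\mathcal H^{d-n}$ on the fibers. Almost every corresponding pool thus has dimension at least $d-n$.

For $R\in\mathbb N$, the finite convex function $g_R(a)=\max_{|x|\le R}(a\cdot x-u(x))$ satisfies $\operatorname{Pool}(a)\cap B_R(0)\subset\partial g_R(a)$. Alberti's theorem gives the required $C^2$ submanifolds. It also shows that the points with pools of dimension greater than $d-n$ form an $\mathcal H^n$-null set. So the image measure above is exactly $\nu_n$. The conditional law has a density on the pool, so its mean $a$ lies in the relative interior of the pool.

**Step 3: density points.** Translate $a$ to $0$, and let $N$ be the span of its pool. Choose $\rho>0$ so that the pool contains the closed disc of radius $2\rho$ in $N$. By (2),
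$$y\cdot b\le\tfrac14|b|^2\qquad(b\in Z,\ y\in N,\ |y|\le\rho).\tag{7}$$
For such $y$ and $\xi\perp N$, any nearest point $b$ of $y+\xi$ satisfies $|b|^2/2\le(y+\xi)\cdot b$. Therefore
$$|b|\le4|\xi|.\tag{8}$$

Let $M$ be one of the submanifolds. By differentiation of measures, at $\nu_n$-almost every point $a\in M$,
$$\nu(B_r(a)\cap M)=O(r^n),\qquad \nu(B_r(a)\setminus M)=o(r^n),\tag{9}$$
and $Z\cap M$ has $\mathcal H^n$-density one in $M$. The last property gives (ii). Together with (7), it shows that $N$ is the normal space of $M$, which gives (i).

**Step 4: second-order contact.** Suppose that (iii) fails. Then there are $\gamma>0$ and points $b\in Z$ with $|b|=r\to0$ and $h=\operatorname{dist}(b,M)\ge\gamma r^2$. By (7), $h=O(r^2)$. Write $b=c+he$, where $c\in M$ and $e$ is a unit normal at $c$.

Fix a small $\rho'<\rho/2$. Consider the points $x=c'+y$ such that
$$c'\in M,\qquad |c'-c|\le\gamma'r,\qquad y\perp T_{c'}M,\qquad |y-\rho'e|\le\rho'/2.$$
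Their volume is at least a constant times $r^n$, and they satisfy $\operatorname{dist}(x,M)=|y|$. Moreover,
$$|x-b|^2-|y|^2\le-\rho'h+C\gamma'^2r^2+O(r^4)<0$$
if $\gamma'$ is small. Hence $\mathcal A(x)\notin M$. The component of $x$ orthogonal to $N$ is $O(r)$, so (8) gives $|\mathcal A(x)|\le Cr$. Since $p$ is locally bounded below, this contradicts (9). ∎

## D Which Dimension Is Optimal?

Fix a point $a$ as in Proposition C.1, with $n\ge1$. Use coordinates $(\sigma,\eta)\in\mathbb R^n\times\mathbb R^{d-n}$ centered at $a$, in which $M$ is the graph of $\varphi$, with $\varphi(0)=0$ and $D\varphi(0)=0$. For $0<\delta<1$, let
$$Q=\{|\sigma|\le r,\ |\eta-\varphi(\sigma)|\le\delta r^2\},$$
and let $Q'$ be the same set with $\delta/2$ in place of $\delta$. For small $r$, property (iii) gives $Z\cap Q\subset Q'$. Remove this part of $Z$ and insert the rim of $Q$:
$$Z_r=(Z\setminus Q)\cup\big(Q\cap\{|\sigma|=r\}\big).$$
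This is a closed set, and $Z_r\to Z$ as $r\to0$.

In the symmetric problem, we make the same modification at the antipodal point. This is possible because $\nu_n$ has no atoms, so we may assume that $a$ is not the center of symmetry.

**Lemma D.1 (A hole increases the error).** *If $\delta$ is small, then for all sufficiently small $r$,*
$$F(Z_r)\ge F(Z)+cr^{n+2},\qquad \int\frac{|D_{Z_r}-D_Z|}{(1+|x|)^{d+3}}\,dx\le Cr^{n+2}.$$

*Proof.* Write $x=(\xi,y)$. Constants do not depend on $\delta$.

Every $b\in Z_r$ has $|b|\ge r$. After decreasing $\rho$, inequality (7) holds on all of $Z_r$. For $|\xi|\le r/8$ and $|y|\le\rho$, we obtain
$$|x-b|^2-|x|^2\ge\tfrac12|b|^2-\tfrac14r|b|\ge\tfrac14r^2.$$
Since $D_Z(x)\le|x|^2$, these points contribute a gain of at least $cr^{n+2}$.

If $D_{Z_r}(x)\ne D_Z(x)$, then some $q\in Q$ is at least as close to $x$ as every point of $Z$. When $\xi\ne0$, properties (ii) and (iii) give a point of $Z$ of the form $(3r\xi/|\xi|+o(r),\,O(r^2))$. Comparing its distance from $x$ with that of $q$ yields
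$$|\xi|\le Cr(1+|y|).\tag{10}$$
For such $x$, the squared distances to any two points of $Q$ differ by at most $Cr^2(1+|y|)$. The sets $Z$ and $Z_r$ both meet $Q$ and agree outside it. So the same bound holds for $|D_{Z_r}-D_Z|$. Integration over (10) gives the second assertion, because
$$\int_{\mathbb R^{d-n}}(1+|y|)^{n+1-d-3}\,dy<\infty.$$

A loss occurs only when a rim point $q$ is closer to $x$ than $Z$ is. By (ii) and (iii), some point of $Z$ differs from $q$ by $o(r)$ in $\sigma$ and by at most $(\delta+o(1))r^2$ in $\eta$. Using (10), the loss at $x$ is at most $C(\delta+o(1))r^2(1+|y|)$. The total loss is at most $C(\delta+o(1))r^{n+2}$, which is less than half the gain for small $\delta$.

With two antipodal holes, the same estimates apply at each. ∎

**Lemma D.2 (When is a hole admissible?).** *Suppose that $n\ne k$, or that $n=k$ and some disc $\Delta=Q\cap\{\sigma=\sigma_0\}$ with $|\sigma_0|<r$ misses $Z$. For small $r$, if $Z\in\mathcal S$, then $Z_r\in\mathcal S$. If $Z\in\mathcal L$ and $\operatorname{dist}(Z,\Gamma)>1/2$, then $Z_r\in\mathcal L$.*

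*Proof.* Let $U$ and $U_r$ be the complements of $Z$ and $Z_r$, and put $U_0=U_r\setminus Q'$. In the symmetric case, work in the quotient $\mathcal P$. Then $U_0\subset U$ and $U_r=U_0\cup\operatorname{int}Q$. By excision,
$$H_m(U_r,U_0)\cong H_m(\mathbb R^{d-n},\mathbb R^{d-n}\setminus\{0\}).$$
This group vanishes if $n\ne k$. If $n=k$, it is generated by $\Delta\subset U$. In both cases, every $m$-chain in $U_r$ with boundary in $U_0$ differs from a chain in $U$ by a boundary in $U_r$.

Applied to cycles, this proves the assertion for $\mathcal S$. Applied to chains with boundary $\Gamma$, it proves the assertion for $\mathcal L$. ∎

**Proof of Theorems 4.1 and 4.2.** Let $Z$ be given by Proposition B.2 or B.3. It is connected and is not a singleton, so $\nu_0=0$. Take a point $a$ as above.

In the symmetric case, Lemma D.1 gives $F(Z_r)>F(Z)$. In the general case, the gradient in (5) vanishes at $Z$. If $p_\varepsilon$ denotes the density of $(\varepsilon S,Y)$, its value at $Z_r$ is therefore
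$$\int(D_{Z_r}-D_Z)\,\nabla_yp_\varepsilon\,dx=O(r^{n+2}).$$
Hence $G(Z_r)\ge G(Z)+cr^{n+2}-Cr^{2n+4}>G(Z)$.

By maximality, $Z_r$ is inadmissible for all small $r$. Lemma D.2 now forces $n=k$ and shows that every disc $\Delta$ meets $Z$. Together with Proposition C.1, this gives all the properties in Definition 1. ∎

## E Where Is a Principal Curve Smooth?

**Proof of Theorem 4.3.** Let $a$ satisfy Definition 1(3) and Proposition C.1 with $n=1$. Such points have full $\nu$-measure and are therefore dense in $Z$. It suffices to show that $Z$ is a $C^{1,1}$ graph near $a$.

Choose coordinates centered at $a$ so that $\eta=\kappa\sigma^2/2+o(\sigma^2)$ for $(\sigma,\eta)\in Z$ near $0$, where $\kappa\in\mathbb R^m$. Write $\operatorname{Pool}(0)=\{0\}\times K$ and $\lambda(y)=1-\kappa\cdot y$. The set $K$ is a convex neighborhood of $0$. By (2), $\lambda\ge0$ on $K$, so $\lambda>0$ in its interior.

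In this section, $\varepsilon$ is a new small parameter, and constants do not depend on it.

**Step 1: rescaling at the largest bad scale.** Choose a small closed neighborhood $Z_0$ of $0$ in $Z$ that projects onto an interval and on which $|\eta-\kappa\sigma^2/2|\le\varepsilon\sigma^2/4$. Define
$$e(\sigma_0,\rho)=\rho^{-2}\inf_{\ell\ \rm affine}\ \sup\big\{|\eta-\tfrac12\kappa\sigma^2-\ell(\sigma)|:\ (\sigma,\eta)\in Z_0,\ |\sigma-\sigma_0|\le\rho\big\}.$$
We claim that, for small $\varepsilon$, we have $e(\sigma_0,\rho)\le\varepsilon$ for all $\rho>0$ and all $\sigma_0$ near $0$. This makes $Z$ locally the graph of a continuous function with bounded second difference quotients, and proves the theorem.

For $\rho\ge|\sigma_0|$, the bound holds with $\ell=0$. If the claim fails, there is a sequence $\sigma_0\to0$ for which
$$r=\sup\{\rho:e(\sigma_0,\rho)>\varepsilon\}\in(0,|\sigma_0|].$$
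Since $\rho^2e$ is nondecreasing, $e(\sigma_0,r)\ge\varepsilon$.

At the scales $\rho=2r,4r,\dots$, choose affine approximations $\ell_\rho$ with error at most $2\varepsilon\rho^2$, taking $\ell_\rho=0$ when $\rho\ge|\sigma_0|$. Consecutive ones differ by at most $C\varepsilon\rho(\rho+|\sigma-\sigma_0|)$. Put $P=\kappa\sigma^2/2+\ell_{2r}$ and write
$$\sigma=\sigma_0+r\tau,\qquad\eta=P(\sigma)+r^2h.$$
Summing over the scales shows that $P(\sigma_0)\to0$, that $P'(\sigma_0)\to0$, and that on $Z_0$,
$$|h|\le C_0\varepsilon(1+\tau^2).\tag{11}$$

Along a subsequence, the rescaled sets converge to a closed set $\mathcal Z\subset\mathbb R\times\mathbb R^m$. It satisfies (11) and projects onto $\mathbb R$. No affine function approximates it with uniform error less than $\varepsilon$ on $|\tau|\le1$. We will contradict this by finding an approximation with error $o(\varepsilon)$, uniformly over all such limits.

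**Step 2: the limiting balance condition.** Write a data point as $x=(s,y)$, with
$$s=\sigma_0-(y-P(\sigma_0))\cdot P'(\sigma_0)+rt.$$
For $b\in Z_0$ tending to $0$, expansion of the square gives
$$\frac{|x-b|^2}{2r^2}=\text{const}(x)+\tfrac12\lambda(y)\tau^2-t\tau-y\cdot h+o(1)(1+\tau^2),\tag{12}$$
where the remainder does not depend on $x$.

Let $\psi(\tau,h)\in\mathbb R^m$ be continuous and vanish for $|\tau|\ge3$. Regard it as a function on $Z$, equal to zero outside $Z_0$. By (3),
$$\iint(y-\eta)\cdot\psi(\tau,h)\,p(s,y)\,dt\,dy=0,\tag{13}$$
with $\eta,\tau,h$ evaluated at $\mathcal A(x)$.

Comparing in (12) with points over $\tau=\pm4$ shows that the integrand vanishes unless
$$|t|\le C(|\lambda(y)|+\varepsilon|y|)+o(1).\tag{14}$$
Together with (1), this justifies dominated convergence. A fixed $y\notin K$ eventually contributes nothing, since $x\to(0,y)$ and $0$ is not a nearest point of $(0,y)$.

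Choose $c_0>0$ small in terms of $C_0$, and let
$$K_\varepsilon=\{y\in\operatorname{int}K:\ \varepsilon|y|\le c_0\lambda(y)\}.$$
By (14), the limiting contribution of $K\setminus K_\varepsilon$ is at most $\vartheta\|\psi\|_\infty$, where
$$\vartheta=C\varepsilon\int_{K\setminus K_\varepsilon}|y|^2p(0,y)\,dy=o(\varepsilon).$$
The supremum norm is taken over the region (11).

For $y\in K_\varepsilon$, the only nearest point of $(0,y)$ is $0$, so $\mathcal A(x)\to0$. By (11) and (12), its coordinates $(\tau,h)$ stay bounded. Set $z=y/\lambda(y)$ and $t'=t/\lambda(y)$. For almost every $(t,y)$, these coordinates converge to the unique minimizer over $\mathcal Z$ of
$$\tfrac12\tau^2-t'\tau-z\cdot h.$$
Uniqueness holds almost everywhere because the minimum is concave in $(t',z)$.

Let $\omega$ be the image of $\lambda(y)^2p(0,y)\,dy|_{K_\varepsilon}$ under $y\mapsto z$. Then (13) becomes
$$\Big|\iint z\cdot\psi(\tau,h)\,dt'\,d\omega(z)\Big|\le\vartheta\|\psi\|_\infty.\tag{15}$$
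The measure $\omega$ is supported in $|z|\le c_0/\varepsilon$ and has a density bounded below near $0$. The matrix
$$B=\int zz^\top d\omega=\int_{K_\varepsilon}yy^\top p(0,y)\,dy$$
and its inverse are bounded uniformly for small $\varepsilon$.

The same derivation applies with $\sigma_0=0$, $\ell=0$ and $r\to0$. In that case the limit set is $\mathbb R\times\{0\}$, and (15) gives
$$\bar z:=\int z\,d\omega=O(\vartheta).\tag{16}$$

**Step 3: an energy estimate.** Let $\Phi_z$ be the convex envelope of the function $\tau\mapsto\min\{\tau^2/2-z\cdot h:(\tau,h)\in\mathcal Z\}$. Put $w_z=\tau^2/2-\Phi_z$. By (11) and the choice of $c_0$,
$$|w_z(\tau)|\le C_0\varepsilon|z|(1+\tau^2),\qquad g_z(\tau,h):=w_z(\tau)-z\cdot h\ge0\quad\text{on }\mathcal Z.$$
At the minimizers of Step 2, $g_z=0$. The map $t'\mapsto\tau$ sends Lebesgue measure to the measure $\Phi_z''=1-w_z''$.

First apply (15) to functions of $\tau$ alone. With (16), this shows that the second derivative of $\int z\,w_z\,d\omega$ has total variation $O(\vartheta)$ on $(-3,3)$. Consequently, for some affine $\ell$,
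$$\Big|Bh+\int z\,g_z(\tau,h)\,d\omega-\ell(\tau)\Big|\le C\vartheta\qquad\big((\tau,h)\in\mathcal Z,\ |\tau|\le1\big).\tag{17}$$

Next take $\psi=\zeta(\tau)h$, where $\zeta\ge0$ is smooth, supported in $(-3,3)$, and equal to one on $[-2,2]$. Since $z\cdot h=w_z$ at minimizers, integration by parts in (15) gives
$$\iint\big(\zeta w_z+\zeta(w_z')^2-\tfrac12\zeta''w_z^2\big)\,d\tau\,d\omega=O(\varepsilon\vartheta).$$
Choose a measurable selection $(\tau,h(\tau))\in\mathcal Z$. We have $\int w_z\,d\omega=\int g_z\,d\omega+\bar z\cdot h(\tau)$. Therefore
$$\int\!\!\int_{-2}^2\big(g_z(\tau,h(\tau))+w_z'(\tau)^2\big)\,d\tau\,d\omega\le C\varepsilon^2.\tag{18}$$

**Step 4: from energy to a uniform bound.** By Markov's inequality, we can choose $z_0,\dots,z_m$ near the vertices of a fixed small simplex centered at $0$, each with inner integral in (18) at most $C\varepsilon^2$. Write $\sum_i\alpha_iz_i=0$, with $\sum_i\alpha_i=1$ and $\alpha_i\ge c$.

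The function $\sum_i\alpha_iw_{z_i}=\sum_i\alpha_ig_{z_i}$ is nonnegative and depends only on $\tau$. On $[-2,2]$, its integral is $O(\varepsilon^2)$ and its $\tfrac12$-Hölder constant is $O(\varepsilon)$. Its supremum is therefore $O(\varepsilon^{4/3})$. Thus
$$z_i\cdot h=w_{z_i}(\tau)+O(\varepsilon^{4/3})$$
for every point of $\mathcal Z$ over $[-2,2]$.

Let $(\tau,h)$ and $(\tau',h')$ belong to $\mathcal Z$, with $|\tau|\le1$. The preceding estimate for $|\tau'|\le2$, and (11) otherwise, give
$$|h'-h|\le C\varepsilon|\tau'-\tau|^{1/2}+C\varepsilon^{4/3}+7C_0\varepsilon|\tau'-\tau|^2.$$
If $7C_0c_0\le1/4$, Young's inequality yields
$$z\cdot(h'-h)\le\tfrac12|\tau'-\tau|^2+R_z,\qquad R_z=C\big((\varepsilon|z|)^{4/3}+\varepsilon^{4/3}|z|\big).$$
So the affine function $\tau'\mapsto\tau\tau'-\tau^2/2-z\cdot h-R_z$ lies below $\Phi_z$. Evaluating it at $\tau$ gives $g_z(\tau,h)\le R_z$. Hence
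$$\int|z|\,g_z\,d\omega\le C\varepsilon\int_{K_\varepsilon}|y|^2\Big[\Big(\frac{\varepsilon|y|}{\lambda(y)}\Big)^{1/3}+\varepsilon^{1/3}\Big]p(0,y)\,dy=o(\varepsilon)$$
by dominated convergence.

By (17), the affine function $B^{-1}\ell$ approximates $\mathcal Z$ on $|\tau|\le1$ with error $o(\varepsilon)$. For small $\varepsilon$, this contradicts Step 1. ∎
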